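\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\hfill$\blacksquare$\medskip\par}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{The Secrecy Capacity of the MIMO Wire-tap Channel with a Multi-antenna Cooperative Jammer is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian MIMO wire-tap channel with one multi-antenna cooperative jammer is considered. Nafea and Yener found the secure degrees of freedom of this channel and left its secrecy capacity open. It is shown here that the secrecy capacity has no computable characterization. There is an absolute constant $N_0$ such that, for any fixed antenna numbers that are all at least $N_0$, no algorithm evaluates the secrecy capacity to a requested accuracy from rational channel gains. Moreover, no algorithm certifies exactly the true strict upper bounds on it. The proof has two parts. First, the secrecy capacity is determined to second order for a family of low-SNR channels in which the receiver does not hear the jammer, the main link is nearly isotropic, and the eavesdropper's SNR is of the order of the square of the receiver's. For this family, Gaussian signals that are correlated over long blocks are second-order optimal among all codes and jamming signals. The converse rests on a lower bound, uniform in the block length, on the leakage of a weak input through arbitrary independent jamming. Second, the resulting optimization over space-time covariance matrices is shown to encode the halting problem, by way of the theorem $\mathsf{MIP}^*=\mathsf{RE}$.
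\end{abstract}

\section{Introduction}
The secrecy capacity of a three-terminal wire-tap channel is well understood. It was found for degraded channels by Wyner \cite{Wyner}, for general discrete memoryless channels in \cite{CK}, and for Gaussian MIMO channels in \cite{KW,OH}. In each case the answer is a finite-dimensional optimization problem.

Much less is known once a fourth terminal is enlisted to jam the eavesdropper \cite{TY}. Structured jamming can outperform Gaussian jamming by an unbounded amount \cite{HY}, and the exact results for general gains have mainly concerned high signal-to-noise ratio (SNR). Reference \cite{XU} found the secure degrees of freedom (s.d.o.f.) with single antennas, and \cite{CG} found the generalized s.d.o.f. of the symmetric single-antenna channel. Nafea and Yener \cite{NY} determined the s.d.o.f. for all antenna numbers and almost all gains, and pointed out that the secrecy capacity remains open. At finite SNR, references \cite{FS,LCFP} study the nonconvex problem of choosing the covariance matrices of Gaussian inputs. One would hope that some richer optimization, perhaps with auxiliary variables, lattices or a few symbol extensions, gives the secrecy capacity.

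In this paper, we show that no such description exists once the number of antennas exceeds an absolute constant. The secrecy capacity is then not a computable function of the channel matrices. The model is that of \cite{NY}: there is one message and one jammer, the gains are static and known everywhere, and the noise is white and Gaussian. The result already holds when the receiver does not hear the jammer.

The proof requires a capacity result that is tight enough to be useful and holds on a family of channels rich enough to be hard. We obtain one at low SNR. The second-order behavior of the secrecy capacity without a jammer was found in \cite{Gursoy}. With a jammer there is no single-letter formula to expand, and one must exclude any benefit from aligning a structured jamming signal with the transmitter's codebook. We do so by bounding both the receiver's information and the eavesdropper's information in terms of the same minimum mean square error (MMSE) matrix of the codeword. The tools are the relations between information and estimation in \cite{GSV,PV,PP} and a Hermite expansion.

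Undecidability has appeared in information theory before. Li \cite{Li} proved it for network coding. Recent preprints prove uncomputability for Gaussian networks built from $k$-user scalar interference channels \cite{GaussNet} and for quantum capacity \cite{QCap}. Our source of hardness is the theorem $\mathsf{MIP}^*=\mathsf{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{MIP}, in the form stated in \cite{BCV}. We use it only as a statement about projection matrices, and our channel is entirely classical. To keep the number of antennas fixed, we store the problem instance in the coefficients of a system of fixed size. Fu, Miller and Slofstra \cite{FMS} used this idea, with a different construction, for exact membership in sets of quantum correlations.

Section \ref{sec:model} gives the model and Section \ref{sec:main} states the results. Sections \ref{sec:conv} and \ref{sec:ach} prove the converse and achievability for the low-SNR family. Section \ref{sec:hard} deduces uncomputability from three lemmas that are proved in the appendices. Section \ref{sec:disc} discusses the mechanism and the limits of the result, and Section \ref{sec:con} concludes.

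\section{Channel Model and Definitions}\label{sec:model}
We begin with notation. Logarithms are natural. The Euclidean and induced norms are written $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the sum of the singular values is $\|\cdot\|_1$. A projection is always an orthogonal projection, and $E^\perp=I-E$. When an $N\times N$ matrix $A$ acts on a block of $n$ channel uses, we write $A$ for $A\otimes I_n$.

Each $O(\cdot)$ term refers to one small parameter, namely $\gamma$, $\eta$ or $\varepsilon$. Its constant and its range of validity never depend on $n$ or on the input distributions. They come from explicit inequalities and Taylor remainders, and can be computed from the data that are held fixed. In Section \ref{sec:hard}, where this matters, all such data are algebraic numbers.

The transmitter, cooperative jammer, receiver and eavesdropper have $N_t,N_c,N_r$ and $N_e$ antennas. At each channel use,
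\begin{align}
Y_r&=H_tX_t+H_cX_c+Z_r,\\
Y_e&=G_tX_t+G_cX_c+Z_e.
\end{align}
The four complex matrices are fixed and known to all terminals. The noises are independent, distributed as $\mathcal{CN}(0,I)$, and independent over time. The transmitter stochastically encodes a uniform message $W$ into $X_t^n$. The jamming signal $X_c^n$ is independent of $(W,X_t^n)$ and is otherwise arbitrary. The power constraints are $\E\|X_t^n\|^2\le nP$ and $\E\|X_c^n\|^2\le nP$. The secrecy capacity $C_s$ is the supremum of the rates at which the error probability and $\frac1nI(W;Y_e^n)$ can both be made to vanish.

Fano's inequality, together with the wire-tap coding theorem \cite{CK} applied to blocks, gives
\begin{align}\label{eq:multi}
C_s=\sup_n\ \sup\ \frac1n\big[I(\Theta;Y_r^n)-I(\Theta;Y_e^n)\big],
\end{align}
where the inner supremum is over all $(\Theta,X_t^n)$ and independent $X_c^n$ that meet the power constraints.

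\begin{lemma}\label{lem:cont}
Consider two channels with the same antenna numbers and power. Suppose that their matrices $[H_t\ H_c]$ and $[G_t\ G_c]$ have norm at most $b$, and that corresponding matrices differ by at most $\xi$ in norm. Then their secrecy capacities differ by at most $16bP\xi$.
\end{lemma}
\begin{Proof}
Let $X$ stack the two inputs over a block. The derivative of $I(X;HX+Z)$ in the direction $\dot H$ is $2\,\mathrm{Re}\Tr(\dot HMH^H)$, where $M$ is the MMSE matrix of $X$ \cite{PV}. Since $\Tr M\le2nP$, this information changes by at most $4nbP\xi$ along the segment joining the two channels. The same holds conditionally on $\Theta$. Now use $I(\Theta;Y)=I(X;Y)-I(X;Y|\Theta)$ for both terms of (\ref{eq:multi}).
\end{Proof}

A channel is \emph{rational} if its gains have rational real and imaginary parts. A property is \emph{semi-decidable} if some algorithm halts on exactly those inputs that have the property.

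\section{Main Result}\label{sec:main}
We first state the low-SNR result. Let $F$ and $G$ be real symmetric $N\times N$ matrices and let $\sigma,P>0$. For small $\gamma>0$, consider the channel with $N$ antennas at each terminal and
\begin{align}\label{eq:family}
H_t=\Big(\gamma I+\frac{\gamma^2}{2}F\Big)^{1/2},\qquad H_c=0,\qquad G_t=\frac{\gamma}{\sqrt2\,\sigma}G,\qquad G_c=\frac1\sigma I.
\end{align}
For real positive semidefinite $Nn\times Nn$ matrices $K$ and $L$, define
\begin{align}
f(K,L)&=\|K\|_F^2-\Tr(FK)+\Tr\big(GKG(L+\sigma^2I)^{-1}\big),\\
\Omega&=\inf_{n\ge1}\ \frac1n\inf\big\{f(K,L):\ \Tr K=nP,\ \Tr L\le nP\big\}.\label{eq:Omega}
\end{align}
Note that $-\|F\|P\le\Omega\le f(\frac PNI_N,0)$.

\begin{theorem}\label{thm:exp}
As $\gamma\to0$, the secrecy capacity of the channel (\ref{eq:family}) satisfies
\begin{align}
C_s=\gamma P-\frac{\gamma^2}{2}\,\Omega+O(\gamma^{9/4}).
\end{align}
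\end{theorem}
\begin{Proof}
See Sections \ref{sec:conv} and \ref{sec:ach}.
\end{Proof}

Our main theorem concerns the general channel.

\begin{theorem}\label{thm:main}
There is an absolute constant $N_0$ with the following property. Fix $N_t,N_c,N_r,N_e\ge N_0$ and a rational $P>0$. For a rational channel with these antenna numbers and a rational number $R$, the property $C_s<R$ is not semi-decidable. This remains true for channels with $H_c=0$.
\end{theorem}

\begin{corollary}\label{cor}
Fix a rational $P>0$. In (i)--(iii), also fix antenna numbers that are all at least $N_0$.
\begin{enumerate}
\item[(i)] No algorithm, given a rational channel and a rational $\xi>0$, returns $C_s$ to within $\xi$.
\item[(ii)] Every computable real function on the space of channel matrices differs from $C_s$ on a nonempty open set.
\item[(iii)] For every sound proof system whose proofs can be checked by an algorithm, there are a rational channel and a rational $R$ such that $C_s<R$ is true but has no proof in the system.
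\item[(iv)] Let $g:\mathbb N\to\mathbb Q$ be computable with $g(N)/N\to0$. No algorithm returns $C_s$ to within $g(N)$ for every $N$ and every rational channel with $N$ antennas per terminal.
\end{enumerate}
\end{corollary}
\begin{Proof}
Theorem \ref{thm:main} and Corollary \ref{cor} are proved in Section \ref{sec:hard}.
\end{Proof}

{\bf Remark 1} Part (i) excludes every single-letter or finite-letter expression that can be evaluated numerically, however slowly. This is so even if a different expression is allowed for each antenna configuration.

{\bf Remark 2} The s.d.o.f. formula of \cite{NY} holds for almost all gains. By part (ii), discarding a null set of gains does not lead to a computable formula for $C_s$.

\section{Converse for Theorem \ref{thm:exp}}\label{sec:conv}
\subsection{Reduction to a Real Channel}
The gains in (\ref{eq:family}) are real. After scaling by $\sqrt2$, one complex channel use therefore equals two real uses, each with unit noise variance and power $P$. Put
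\[
\Lambda=\gamma I+\frac{\gamma^2}{2}F,\qquad s=\frac{\gamma^2}{2}.
\]
Over $n$ real uses, let $X,V\in\mathbb R^m$, $m=Nn$, be the signals of the transmitter and the jammer. After multiplying the eavesdropper's output by $\sigma$, we have
\begin{align}
Y_r=\Lambda^{1/2}X+Z_r,\qquad Y_e=\sqrt s\,GX+V+\sigma Z_e .
\end{align}

For small $\gamma$ we have $\|\sqrt sG\Lambda^{-1/2}\|\le\sigma$. Then $Y_e$ can be simulated from $Y_r$, using $V$ and additional Gaussian noise. Hence $I(X;Y_e|\Theta)\le I(X;Y_r|\Theta)$, and $\Theta=X$ is optimal in (\ref{eq:multi}). Thus
\begin{align}\label{eq:real}
C_s=2\sup_n\frac1n\sup\big[I(X;Y_r)-I(X;Y_e)\big],
\end{align}
over independent $X$ and $V$ with $\E\|X\|^2,\E\|V\|^2\le nP$.

For the converse we may assume that $X$ and $V$ take finitely many values. Indeed, their conditional means on finer and finer finite partitions meet the power constraints and converge in $L^2$, and the entropy of a vector observed in Gaussian noise is continuous under such convergence \cite{PW}. All densities below are then finite Gaussian mixtures, which justifies differentiation under the integral sign.

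\subsection{The Information at the Receiver}
Let $M_u=\E\,\mathrm{Cov}(X|\sqrt uX+Z_1)$, where $Z_1$ is standard Gaussian. Set
\[
\kappa=\gamma^{1/4},\qquad\tau=(1-\kappa)\gamma,\qquad U=\sqrt\tau X+Z_1,\qquad M=M_\tau,\qquad\Delta=nP-\Tr M.
\]
The matrix $M$, rather than the covariance of $X$, will play the role of $K$.

We use the identities \cite{GSV,PP}
\[
I(X;U)=\frac12\int_0^\tau\Tr M_u\,du,\qquad\frac{d}{du}\Tr M_u=-\E\big\|\mathrm{Cov}(X|\sqrt uX+Z_1)\big\|_F^2 .
\]
For $u\le\tau$ we have $M_u\succeq M\succeq0$. By Jensen's inequality the derivative is then at most $-\|M\|_F^2$. It follows that $I(X;U)\le\frac\tau2nP-\frac{\tau^2}4\|M\|_F^2$.

For small $\gamma$ we have $\Lambda\succeq\tau I$. Observing $Y_r$ is then equivalent to observing $U$ and $(\Lambda-\tau I)^{1/2}X+Z'$, with $Z'$ an independent standard Gaussian vector. Given $U$, the second observation carries at most $\frac12\Tr((\Lambda-\tau I)M)$ nats about $X$. Therefore
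\begin{align}\label{eq:bob}
I(X;Y_r)\le\frac\gamma2nP-\frac{\gamma\kappa}2\Delta-\frac{\tau^2}4\|M\|_F^2+\frac{\gamma^2}4\Tr(FM).
\end{align}

\subsection{The Information at the Eavesdropper}
The next lemma is the key step. It says that an input which is hard to estimate at SNR $\tau$ leaks, at a much lower SNR, nearly as much as a Gaussian input of covariance $M$ would leak through Gaussian jamming.

\begin{lemma}\label{lem:leak}
Let $X,V\in\mathbb R^m$ be independent and finitely supported, and let $L=\E[VV^T]$. Let $U=\sqrt\tau X+Z_1$, $\hat X=\E[X|U]$ and $M=\E\,\mathrm{Cov}(X|U)$. Let $G$ be symmetric with $s\|G\|^2\le\tau\sigma^2$. Then, for every $\kappa>0$,
\begin{align}
I(X;\sqrt sGX+V+\sigma Z)\ge{}&\frac s2\Tr\big(GMG(L+(\sigma^2+\kappa)I)^{-1}\big)\nonumber\\
&-\sqrt{\E\|\hat X\|^2}\left(\frac{s\|G\|^2}{2\sigma}\sqrt{\frac{\E\|X\|^2}{\kappa}}+\frac{s^{3/2}\|G\|^3\sqrt m}{3\tau\sigma^3}\right).\label{eq:leak}
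\end{align}
\end{lemma}
\begin{Proof}
For $0\le a\le\sqrt s$ and $\sigma^2\le r\le\sigma^2+\kappa$, define
\[
Y_{a,r}=aGX+V+\sqrt rZ,\qquad i(a,r)=I(X;Y_{a,r}),\qquad\rho_{a,r}=r^{-1/2}\,\E[Z|Y_{a,r}].
\]
Then $i(a,r)=h(Y_{a,r})-h(Y_{0,r})$, and $-\rho_{a,r}$ is the gradient of the log-density of $Y_{a,r}$. Integration by parts and de Bruijn's identity give
\begin{align}\label{eq:deriv}
\partial_a\,i(a,r)=\E\langle GX,\rho_{a,r}\rangle,\qquad\partial_r\,h(Y_{a,r})=\tfrac12\E\|\rho_{a,r}\|^2 .
\end{align}

\emph{Step 1: the input barely changes $\rho$.} Since $X$ is independent of $(V,Z)$, we have $\rho_{0,r}=r^{-1/2}\E[Z|X,Y_{a,r}]$. Hence $\rho_{a,r}=\E[\rho_{0,r}|Y_{a,r}]$, and
\[
e(a,r)^2:=\E\|\rho_{0,r}-\rho_{a,r}\|^2=\E\|\rho_{0,r}\|^2-\E\|\rho_{a,r}\|^2=-2\,\partial_r\,i(a,r).
\]
Integrating over $r$ and applying the Cauchy--Schwarz inequality yields
\begin{align}\label{eq:score}
\frac1\kappa\int_{\sigma^2}^{\sigma^2+\kappa}e(a,r)\,dr\le\sqrt{\frac{2\,i(a,\sigma^2)}\kappa}\le\frac{a\|G\|}\sigma\sqrt{\frac{\E\|X\|^2}\kappa}.
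\end{align}

\emph{Step 2: replacing $X$ by $\hat X$.} Fix $a$ and $r$, and let $\Sigma=aG/\sqrt{r\tau}$, so that $\|\Sigma\|\le1$. Couple the noises by $Z=\Sigma Z_1+(I-\Sigma^2)^{1/2}Z_2$, where $Z_2$ is an independent standard Gaussian vector. Then
\[
Y_{a,r}=\frac a{\sqrt\tau}GU+V+\sqrt r(I-\Sigma^2)^{1/2}Z_2,
\]
so $X-U-Y_{a,r}$ is a Markov chain. Consequently,
\begin{align}\label{eq:hat}
\E\langle GX,\rho_{a,r}\rangle=\E\langle G\hat X,\rho_{a,r}\rangle\ge\E\langle G\hat X,\rho_{0,r}\rangle-\|G\|\sqrt{\E\|\hat X\|^2}\;e(a,r).
\end{align}

\emph{Step 3: Hermite expansion.} The vector $\hat X$ is a function of $(X,Z_1)$, and $\rho_{0,r}$ is a function of $(V,Z)$. Since $X$, $V$ and $(Z_1,Z)$ are independent,
\[
\E\langle G\hat X,\rho_{0,r}\rangle=\E\langle G\varphi(Z_1),\psi(Z)\rangle,\qquad\varphi(Z_1)=\E[\hat X|Z_1],\quad\psi(Z)=\E[\rho_{0,r}|Z].
\]
Expand $\varphi$ and $\psi$ in orthonormal Hermite polynomials, using coordinates in which $\Sigma$ is diagonal. Polynomials of $Z_1$ and of $Z$ with different multi-indices are orthogonal. Those with the same multi-index $\alpha$ have inner product $\prod_k\Sigma_{kk}^{\alpha_k}$.

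Degree zero contributes nothing, because $\E\rho_{0,r}=0$. Since $\E\|\psi\|^2\le m/r$, the degrees two and higher contribute, in absolute value, at most
\[
\|\Sigma\|^2\,\|G\|\sqrt{\E\|\hat X\|^2}\sqrt{m/r}.
\]
For degree one, put $J=\E[\rho_{0,r}\rho_{0,r}^T]$. We have $\E[\rho_{0,r}Z^T]=\sqrt rJ$ and
\[
\E[\hat XZ_1^T]=\E[XU^T]-\sqrt\tau\,\E[\hat X\hat X^T]=\sqrt\tau M.
\]
The linear parts of $\varphi$ and $\psi$ are thus $\sqrt\tau MZ_1$ and $\sqrt rJZ$. They contribute $\sqrt{\tau r}\Tr(MGJ\Sigma)=a\Tr(GMGJ)$. The Cram\'er--Rao inequality gives $J\succeq(L+rI)^{-1}$. Hence
\begin{align}\label{eq:herm}
\E\langle G\hat X,\rho_{0,r}\rangle\ge a\Tr\big(GMG(L+(\sigma^2+\kappa)I)^{-1}\big)-\frac{a^2\|G\|^3}{\tau\sigma^3}\sqrt{m\,\E\|\hat X\|^2}.
\end{align}

Finally, $i(\sqrt s,\sigma^2)\ge i(\sqrt s,r)=\int_0^{\sqrt s}\partial_ai(a,r)\,da$ for every $r$ in the interval. Substitute (\ref{eq:deriv}), (\ref{eq:hat}) and (\ref{eq:herm}), average over $r$, and use (\ref{eq:score}). This gives (\ref{eq:leak}).
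\end{Proof}

\subsection{Combining the Two Bounds}
We need only consider inputs for which $I(X;Y_r)\ge n(\frac\gamma2P-\frac{\gamma^2}4\Omega)$, since all others already satisfy the desired bound. For such inputs, (\ref{eq:bob}) and $|\Tr(FM)|\le\|F\|nP$ give
\begin{align}\label{eq:apriori}
\Delta=O(\gamma^{3/4})\,n,\qquad\|M\|_F^2=O(1)\,n.
\end{align}
Also $\E\|\hat X\|^2=\E\|X\|^2-\Tr M\le\Delta$. Lemma \ref{lem:leak} applies for small $\gamma$, and its two error terms are $O(\gamma^{9/4})n$ and $O(\gamma^{19/8})n$.

Subtract (\ref{eq:leak}) from (\ref{eq:bob}). Using $\tau^2=\gamma^2(1-O(\kappa))$ and
\[
(L+(\sigma^2+\kappa)I)^{-1}\succeq(L+\sigma^2I)^{-1}-\kappa\sigma^{-4}I,
\]
we obtain
\begin{align}
I(X;Y_r)-I(X;Y_e)\le\frac\gamma2nP-\frac{\gamma^2}4f(M,L)+O(\gamma^{9/4})\,n.
\end{align}
The matrix $K=M+\frac\Delta mI$ has trace $nP$, and $f(K,L)=f(M,L)+O(\gamma^{3/4})n$ by (\ref{eq:apriori}). Hence $f(M,L)\ge n\Omega-O(\gamma^{3/4})n$. With (\ref{eq:real}), this proves the upper bound in Theorem \ref{thm:exp}.

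\section{Achievability for Theorem \ref{thm:exp}}\label{sec:ach}
Choose $n$, $K$ and $L$ that are feasible in (\ref{eq:Omega}) and satisfy $f(K,L)\le n(\Omega+\gamma)$. Then $\|K\|_F^2\le n(\Omega+\gamma+\|F\|P)$. Let $X\sim\mathcal N(0,K)$ and $V\sim\mathcal N(0,L)$. From $x-\frac{x^2}2\le\log(1+x)\le x$ for $x\ge0$, we get
\begin{align}
I(X;Y_r)&\ge\frac12\Tr(\Lambda K)-\frac14\|\Lambda\|^2\|K\|_F^2\nonumber\\
&=\frac\gamma2nP+\frac{\gamma^2}4\big(\Tr(FK)-\|K\|_F^2\big)+O(\gamma^3)\,n,\\
I(X;Y_e)&\le\frac{\gamma^2}4\Tr\big(GKG(L+\sigma^2I)^{-1}\big).
\end{align}
By (\ref{eq:real}), $C_s\ge\gamma P-\frac{\gamma^2}2\Omega-O(\gamma^3)$. This completes the proof of Theorem \ref{thm:exp}.

\section{Uncomputability: Theorem \ref{thm:main}}\label{sec:hard}
We first choose $F$ and $G$ so that $\Omega$ is governed by an optimization over a single projection. We then make this projection split into one projection per antenna, subject to linear equations of our choice. Last, we choose equations that encode a Turing machine.

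\subsection{From Covariance Matrices to One Projection}
Let $Q$ and $T$ be real symmetric $N\times N$ matrices. For a projection $\Pi$ on $\mathbb R^{Nn}$, define
\begin{align}
\Phi(\Pi)=\|Q\Pi-\Pi Q\|_F^2-\Tr(T\Pi).
\end{align}
For small $\eta>0$, set
\begin{align}\label{eq:FG}
G=I+\eta Q,\qquad F=3I+2\eta Q+\frac{\eta^2}3(2T-Q^2),\qquad\sigma=\eta^2,\qquad P=\frac N2.
\end{align}

\begin{lemma}\label{lem:proj}
With the choice (\ref{eq:FG}), the following hold as $\eta\to0$.
\begin{enumerate}
\item[(a)] $\Omega+P\ge\frac23\eta^2\inf_{n,\Pi}\frac1n\Phi(\Pi)-O(\eta^3)$.
\item[(b)] If $\Tr\Pi=nP$ and $\Tr(Q\Pi)=0$, then $\Omega+P\le\frac23\eta^2\frac1n\Phi(\Pi)+O(\eta^3)$.
\end{enumerate}
\end{lemma}
\begin{Proof}
See Appendix A.
\end{Proof}

\subsection{From One Projection to a System of Projections}
A \emph{projection system} in $N$ unknowns is a finite list of equations $\sum_{v=1}^Nc_{kv}E_v=c_kI$, $k\ge1$, with rational coefficients. It is \emph{solvable} if it is satisfied by real $n\times n$ projections $E_1,\dots,E_N$ for some $n$. Its \emph{defect} is
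\begin{align}
\delta=\inf_{n,E}\frac1n\mathcal D(E),\qquad\mathcal D(E)=\sum_k\Big\|\sum_vc_{kv}E_v-c_kI\Big\|_F^2,
\end{align}
where the infimum is over all tuples of real projections of all sizes.

We \emph{normalize} a system as follows. For each unknown $E_v$, add an unknown $E_v'$ and the equation $E_v+E_v'=I$. Remove the negative coefficients by substituting $E_v'-I$ for $-E_v$. Then take two disjoint copies of the result. This multiplies the number of unknowns by four. A solvable system stays solvable, and a positive defect stays positive.

For a normalized system in $N$ unknowns, expanding the squares gives
\begin{align}\label{eq:D}
\mathcal D(E)=\sum_{v\ne w}a_{vw}\Tr(E_vE_w)+\sum_vb_v\Tr E_v+c_0n,
\end{align}
with rational coefficients and $a_{vw}=a_{wv}\ge0$. Sums over $v\ne w$ run over ordered pairs. Let $Q=\mathrm{diag}(q_v)$, where $q_v$ takes the values $1,\dots,\frac N2$ on the first copy and the opposite values on the corresponding unknowns of the second copy. For small $\varepsilon>0$, let
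\begin{align}\label{eq:T}
T_{vw}=2\varepsilon\sqrt{a_{vw}}\,|q_v-q_w|\quad(v\ne w),\qquad T_{vv}=-2\varepsilon^2\Big(b_v+\sum_{w\ne v}a_{vw}\Big).
\end{align}

\begin{lemma}\label{lem:sys}
For a normalized system, the following hold as $\varepsilon\to0$.
\begin{enumerate}
\item[(a)] Every projection $\Pi$ satisfies $\frac1n\Phi(\Pi)\ge2\varepsilon^2(\delta-c_0)-O(\varepsilon^3)$.
\item[(b)] If the system is solvable, there are $n$ and $\Pi$ with $\Tr\Pi=\frac{nN}2$, $\Tr(Q\Pi)=0$ and $\frac1n\Phi(\Pi)\le-2\varepsilon^2c_0+O(\varepsilon^3)$.
\end{enumerate}
\end{lemma}
\begin{Proof}
See Appendix B.
\end{Proof}

\begin{lemma}\label{lem:halt}
There are an absolute constant $m_0$ and an algorithm that maps each Turing machine to a projection system in $m_0$ unknowns, such that the system is solvable if the machine halts and has positive defect otherwise.
\end{lemma}
\begin{Proof}
See Appendix C.
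\end{Proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $N=N_0=4m_0$. Given a Turing machine, form the system of Lemma \ref{lem:halt} and normalize it. For small rational $\varepsilon,\eta,\gamma>0$, equations (\ref{eq:T}), (\ref{eq:FG}) and (\ref{eq:family}) define a channel with algebraic gains and power $N/2$. Define the rational numbers
\[
\theta=\frac23\gamma^2\eta^2\varepsilon^2,\qquad R^*=\frac N2\Big(\gamma+\frac{\gamma^2}2\Big)+\theta c_0 .
\]
Theorem \ref{thm:exp} and Lemmas \ref{lem:proj} and \ref{lem:sys} give
\begin{align}
C_s&\le R^*-\theta\delta+\theta\zeta\qquad\text{in all cases},\label{eq:no}\\
C_s&\ge R^*-\theta\zeta\qquad\text{if the system is solvable},\label{eq:yes}
\end{align}
where $\zeta=A_1\varepsilon+A_2\eta+A_3\gamma^{1/4}$. Here $A_1$ is computable from the system, $A_2$ from the system and $\varepsilon$, and $A_3$ from the system, $\varepsilon$ and $\eta$.

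Given an integer $j\ge1$, we can therefore compute $\varepsilon$, then $\eta$, then $\gamma$, so that $\zeta\le\frac1{2j}$. Rescale the gains so that the power takes its prescribed value. By Lemma \ref{lem:cont}, we can round the gains to rational numbers, keeping $H_c=0$, while changing $C_s$ by at most $\frac\theta{2j}$. Add antennas with zero gains to reach the prescribed antenna numbers. Let $C_s^{(j)}$ be the secrecy capacity of the resulting channel, and let $R_j=R^*-\theta/j$.

If the machine halts, (\ref{eq:yes}) gives $C_s^{(j)}\ge R_j$ for every $j$. If it does not halt, then $\delta>0$, and (\ref{eq:no}) gives $C_s^{(j)}<R_j$ for every $j>2/\delta$. Thus the machine runs forever if and only if $C_s^{(j)}<R_j$ for some $j$.

Suppose that $C_s<R$ were semi-decidable. Running its algorithm for all $j$ in parallel would make non-halting semi-decidable, which is impossible. This proves Theorem \ref{thm:main}.

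\subsection{Proof of Corollary \ref{cor}}
An algorithm as in (i) would semi-decide $C_s<R$ by running with smaller and smaller $\xi$. For (ii), a computable function is continuous, and so is $C_s$ by Lemma \ref{lem:cont}. The set on which they differ is therefore open, and it is nonempty by (i). If (iii) failed, a search through all proofs would semi-decide $C_s<R$.

For (iv), take a channel with $N_0$ antennas per terminal and replace each gain matrix $A$ by $\ell A\otimes I_{\ell^2}$. One use of the new channel at power $P$ is equivalent to $\ell^2$ uses of the old one, so its secrecy capacity is $\ell^2C_s$. The assumed algorithm would thus return $C_s$ to within $g(\ell^2N_0)/\ell^2$. This bound is computable and tends to zero, which contradicts (i).

\section{Discussion}\label{sec:disc}
The source of the difficulty can be seen with scalars. Take $G=1$, $F=3$ and negligible $\sigma$, and charge one unit for each unit of jamming power. A dimension with signal power $k$ and jamming power $l$ then costs $k^2-3k+k/l+l$. The best jamming power is $l=\sqrt k$, which leaves
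\[
\sqrt k\,(\sqrt k-1)^2(\sqrt k+2).
\]
This cost has two separate minima, at $k=0$ and $k=1$. The receiver favors a signal that is spread over many dimensions, whereas the jammer can more easily cover one that is concentrated. As a compromise, the transmitter uses a subspace of the available dimensions and the jammer covers that subspace.

With one antenna, only the dimension of the subspace matters. With several antennas, each one selects a subspace of the $n$ time dimensions, and the cross gains make the rate depend on the angles between these subspaces. The projections onto them need not commute, so the choice is richer than a time-sharing schedule. For each $n$, the inner problem in (\ref{eq:Omega}) is a computable optimization over a compact set. Our proof therefore shows that the block length needed to approach $\Omega$ has no computable bound in terms of the data and the accuracy.

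Without the jammer, $f(K,0)$ is convex in $K$ and $n=1$ suffices. It is thus the jammer that causes the difficulty. Structured signaling, which is central at high SNR \cite{HY,XU,NY}, plays no part in it, since Gaussian signals are second-order optimal on the family (\ref{eq:family}).

The result has limits. The constant $N_0$ is large and we have not tried to reduce it, so the secrecy capacity with one or a few antennas remains open. Theorem \ref{thm:main} concerns $C_s$ as a function of the gains, and does not exhibit a single rational channel whose secrecy capacity is an uncomputable number. Finally, Corollary \ref{cor} does not exclude approximations whose gap grows linearly with the number of antennas.

\section{Conclusion}\label{sec:con}
We have shown that the secrecy capacity of the Gaussian MIMO wire-tap channel with one cooperative jammer is not a computable function of the gains, for any fixed and sufficiently large antenna numbers. The proof determined this capacity to second order on a low-SNR family and embedded the halting problem in the second-order coefficient. The s.d.o.f. characterization of \cite{NY} therefore cannot be refined into a computable capacity formula of the same generality. Computable formulas for the exact capacity can exist only for restricted classes of channels or for smaller arrays. It would be interesting to know the smallest number of antennas for which Theorem \ref{thm:main} holds.

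\section*{Appendix A\\Proof of Lemma \ref{lem:proj}}
Write $F_2=\frac13(2T-Q^2)$ and, for a projection $\Pi$, write $B=\Pi Q\Pi$. Since $\|Q\Pi-\Pi Q\|_F^2=2\Tr(\Pi Q^2)-2\|B\|_F^2$, we have
\begin{align}\label{eq:PhiB}
\Tr(\Pi Q^2)-\tfrac43\|B\|_F^2-\Tr(F_2\Pi)=\tfrac23\Phi(\Pi).
\end{align}
Define $\Psi(K)=\|K\|_F^2-\Tr(FK)+2\|GK^{1/2}\|_1$.

\emph{Part (a).} Let $(K,L)$ be feasible, and put $A=K^{1/2}$ and $L'=L+\sigma^2I$. Then
\[
2\|GA\|_1\le2\|L'^{1/2}\|_F\|L'^{-1/2}GA\|_F\le\Tr L'+\Tr(GKGL'^{-1}).
\]
Hence $f(K,L)+nP\ge\Psi(K)-\eta^4Nn$, and it suffices to bound $\Psi(K)$ from below.

Let $\Pi$ project onto the eigenvectors of $A$ whose eigenvalues exceed $\frac12$. Write $A=A_1\oplus A_0$ on the range and the kernel of $\Pi$. On the range of $\Pi$, let
\[
H=(\Pi G^2\Pi)^{1/2}=\Pi+\eta B+\tfrac{\eta^2}2(\Pi Q^2\Pi-B^2)+O(\eta^3),
\]
where the remainder is measured in the induced norm. Extend the isometry in the polar decomposition of $G\Pi$ to an orthogonal matrix $O_G$. Then $O_G^TG$ is block upper triangular, with diagonal blocks $H$ and some $H'$. Since $H'^{-1}$ is a block of $(O_G^TG)^{-1}$, the singular values of $H'$ are at least $1-\eta\|Q\|$. Deleting off-diagonal blocks does not increase $\|\cdot\|_1$, so
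\[
\|GA\|_1\ge\|HA_1\|_1+\|H'A_0\|_1\ge\Tr(HA_1)+(1-\eta\|Q\|)\Tr A_0.
\]

The resulting lower bound on $\Psi(K)$ is a sum over an orthonormal eigenbasis of $A$. An eigenvector $u$ with eigenvalue $x\le\frac12$ contributes $x^4-(u^TFu)x^2+2(1-\eta\|Q\|)x$, which is nonnegative for small $\eta$. An eigenvector with eigenvalue $x=1+y>\frac12$ contributes
\begin{align}\label{eq:scalar}
x^4-(3+\alpha)x^2+2(1+\beta)x=2\beta-\alpha+\big[(1+y)(3+y)-\alpha\big]y^2-2(\alpha-\beta)y,
\end{align}
where
\begin{align*}
\alpha&=u^TFu-3=2\eta\,u^TBu+\eta^2u^TF_2u,\\
\beta&=u^THu-1=\eta\,u^TBu+\tfrac{\eta^2}2u^T(Q^2-B^2)u+O(\eta^3).
\end{align*}
For small $\eta$, the bracket in (\ref{eq:scalar}) is at least $1$. The last two terms therefore have a nonnegative sum unless $|y|\le2|\alpha-\beta|$, and in that case the bracket equals $3+O(\eta)$. In both cases, (\ref{eq:scalar}) is at least
\[
2\beta-\alpha-\tfrac13(\alpha-\beta)^2-O(\eta^3)=\eta^2\Big[u^T(Q^2-B^2-F_2)u-\tfrac13(u^TBu)^2\Big]-O(\eta^3).
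\]
Sum over these $u$, and use $\sum_u(u^TBu)^2\le\|B\|_F^2$ and (\ref{eq:PhiB}). This gives $\Psi(K)\ge\frac23\eta^2\Phi(\Pi)-O(\eta^3)n$, which proves (a).

\emph{Part (b).} Let $K=\Pi+\frac23\eta B$. This matrix is positive semidefinite for small $\eta$, and $\Tr K=nP$ because $\Tr B=0$. On the range of $\Pi$ we have $K^{1/2}G^2K^{1/2}=\Pi+D$, where
\[
D=\tfrac83\eta B+O(\eta^2),\qquad\Tr D=\Tr(KG^2)-nP=\eta^2\Big[\Tr(\Pi Q^2)+\tfrac43\|B\|_F^2\Big]+O(\eta^3)n.
\]
Put $S=\|GK^{1/2}\|_1=\Tr(\Pi+D)^{1/2}$. Up to errors $O(\eta^3)n$, we have
\begin{align*}
S&=nP+\tfrac12\Tr D-\tfrac18\Tr D^2=nP+\eta^2\Big[\tfrac12\Tr(\Pi Q^2)-\tfrac29\|B\|_F^2\Big],\\
\|K\|_F^2&=nP+\tfrac49\eta^2\|B\|_F^2,\\
\Tr(FK)&=3nP+\eta^2\Big[\tfrac43\|B\|_F^2+\Tr(F_2\Pi)\Big].
\end{align*}
By (\ref{eq:PhiB}), $\Psi(K)=\frac23\eta^2\Phi(\Pi)+O(\eta^3)n$.

Take $L=\frac{nP}S(GKG)^{1/2}$, which has trace $nP$. Then $\Tr(GKG(L+\sigma^2I)^{-1})\le S^2/(nP)$, and so
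\[
f(K,L)+nP\le\Psi(K)+\frac{(S-nP)^2}{nP}=\Psi(K)+O(\eta^4)n.
\]
This proves (b).

\section*{Appendix B\\Proof of Lemma \ref{lem:sys}}
Divide $\Pi$ into $n\times n$ blocks $\Pi_{vw}$. Put $d_{vw}=|q_v-q_w|$, which is at least $1$ for $v\ne w$, and $t_v=b_v+\sum_{w\ne v}a_{vw}$. Then
\begin{align}\label{eq:blocks}
\Phi(\Pi)=\sum_{v\ne w}\Big[d_{vw}^2\|\Pi_{vw}\|_F^2-2\varepsilon\sqrt{a_{vw}}\,d_{vw}\Tr\Pi_{vw}\Big]+2\varepsilon^2\sum_vt_v\Tr\Pi_{vv}.
\end{align}
For projections $E_1,\dots,E_N$, let $\Xi_{vw}=E_vE_w^\perp+E_v^\perp E_w$. We have
\[
\|\Xi_{vw}\|_F^2=\Tr\Xi_{vw}=\Tr E_v+\Tr E_w-2\Tr(E_vE_w).
\]
Together with (\ref{eq:D}), this gives
\begin{align}\label{eq:Xi}
-\sum_{v\ne w}a_{vw}\|\Xi_{vw}\|_F^2+2\sum_vt_v\Tr E_v=2\big(\mathcal D(E)-c_0n\big).
\end{align}

\emph{Part (a).} Taking all $E_v=0$ shows that $\delta\le c_0$, so we may assume $\Phi(\Pi)\le0$. Let $\omega^2=\sum_{v\ne w}\|\Pi_{vw}\|_F^2$. By (\ref{eq:blocks}),
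\[
0\ge\Phi(\Pi)\ge\omega^2-O(\varepsilon)\,\omega\sqrt n-O(\varepsilon^2)\,n,
\]
so $\omega^2=O(\varepsilon^2)n$.

Let $E_v$ be obtained by rounding each eigenvalue of $\Pi_{vv}$ to the nearer of $0$ and $1$. The diagonal blocks of $\Pi^2=\Pi$ give $\Tr(\Pi_{vv}-\Pi_{vv}^2)\le\omega^2$. Hence $\|\Pi_{vv}-E_v\|_1\le2\omega^2$ and $\|\Pi_{vv}-E_v\|_F\le\omega$. The off-diagonal blocks of $\Pi^2=\Pi$ give
\[
R_{vw}:=\Pi_{vw}-E_v\Pi_{vw}-\Pi_{vw}E_w=(\Pi_{vv}-E_v)\Pi_{vw}+\Pi_{vw}(\Pi_{ww}-E_w)+\sum_{u\ne v,w}\Pi_{vu}\Pi_{uw},
\]
so $\|R_{vw}\|_1\le3\omega^2$. Now $E_v\Pi_{vw}E_w=-E_vR_{vw}E_w$ and $E_v^\perp\Pi_{vw}E_w^\perp=E_v^\perp R_{vw}E_w^\perp$. It follows that
\[
\Tr\Pi_{vw}=\Tr(\Xi_{vw}^T\Pi_{vw})+O(\varepsilon^2)n.
\]
Completing the square, each bracket in (\ref{eq:blocks}) is at least $-\varepsilon^2a_{vw}\|\Xi_{vw}\|_F^2-O(\varepsilon^3)n$. Also $\Tr\Pi_{vv}=\Tr E_v+O(\varepsilon^2)n$. Part (a) follows from (\ref{eq:Xi}) and $\mathcal D(E)\ge n\delta$.

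\emph{Part (b).} Take a solution that is the same on both copies, and let $\Pi_0=\bigoplus_vE_v$. The unknowns come in complementary pairs, so $\Tr\Pi_0=nN/2$.

Let $D$ have zero diagonal blocks and $D_{vw}=\sqrt{a_{vw}}\,\Xi_{vw}/d_{vw}$ for $v\ne w$. This matrix is symmetric, its norm is bounded in terms of the $a_{vw}$ alone, and $\Pi_0D\Pi_0=\Pi_0^\perp D\Pi_0^\perp=0$. The matrix $A=D\Pi_0-\Pi_0D$ is therefore skew-symmetric and satisfies $A\Pi_0-\Pi_0A=D$. Thus
\[
\Pi=e^{\varepsilon A}\Pi_0e^{-\varepsilon A}=\Pi_0+\varepsilon D+O(\varepsilon^2)
\]
is a projection of trace $nN/2$. It is a direct sum of two equal matrices, one for each copy, so $\Tr(Q\Pi)=0$. Substituting in (\ref{eq:blocks}), and using (\ref{eq:Xi}) with $\mathcal D(E)=0$, gives $\Phi(\Pi)=-2\varepsilon^2c_0n+O(\varepsilon^3)n$.

\section*{Appendix C\\Proof of Lemma \ref{lem:halt}}
A \emph{game} consists of finite sets of questions and answers, a distribution $\mu$ on pairs of questions, and a predicate $\chi(x,y,a,b)\in\{0,1\}$. A \emph{strategy} assigns to each question $x$ complex $n\times n$ projections $E_a^x$ with $\sum_aE_a^x=I$. Its value is
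\[
\sum_{x,y,a,b}\mu(x,y)\,\chi(x,y,a,b)\,\tfrac1n\Tr(E_a^xE_b^y).
\]
We use the following theorem of \cite{MIP}, in the form given by \cite[Theorem 1.1]{BCV}.

\smallskip
\emph{There is an algorithm that maps each Turing machine to a game. If the machine halts, the game has a strategy of value $1$. Otherwise every strategy, of every size $n$, has value at most $\frac12$.}
\smallskip

To avoid tracking approximation errors, we work in tracial ultraproducts of complex matrix algebras, which we call \emph{limit algebras}. Such an algebra $\mathcal A$ consists of norm-bounded sequences of matrices, modulo those whose normalized Frobenius norm tends to zero along a fixed ultrafilter. It is a $C^*$-algebra with a trace. We need two standard facts. Finitely many projections in $\mathcal A$ with sum $I$ can be represented by matrix projections with sum $I$ (see, e.g., \cite[Lemma 2.5]{FMS}). Consequently, for a nonzero projection $e\in\mathcal A$, the corner $e\mathcal Ae$ is again a limit algebra.

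We construct four systems of equations in turn. For each one we check two claims: it has a matrix solution if the machine halts, and it has no solution in any limit algebra otherwise. The fourth is a projection system of fixed size. This proves the lemma, because a complex solution gives a real one of twice the size, and a system of defect zero has a solution in a limit algebra.

\subsection*{Step 1: Equations with Coefficients $0$ and $1$}
Take projections $E_a^x$ with $\sum_aE_a^x=I$. Whenever $\mu(x,y)>0$ and $\chi(x,y,a,b)=0$, add the equation $E_a^x+E_b^y+E'=I$ with a new projection $E'$. If $(x,a)=(y,b)$, instead set $E_a^x=0$ and delete it from all equations.

Projections with sum $I$ are mutually orthogonal, so the added equation expresses $E_a^xE_b^y=0$. A strategy of value $1$ thus gives a matrix solution. A solution in a limit algebra gives strategies with values arbitrarily close to $1$. Both claims follow.

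After repeating equations or adding unused unknowns, the system reads
\begin{align}\label{eq:cover}
\sum_{j=0}^{p-1}t_{ij}B_j=I,\qquad0\le i<p,
\end{align}
where the $B_j$ are projections and $t_{ij}\in\{0,1\}$.

\subsection*{Step 2: Nine Unknowns}
We store the table $(t_{ij})$ in the integer $\nu=\sum_{i,j}4^{pi+j}t_{ij}$. The new unknowns are $S_1,S_2,D_1,D_2,R_1,R_2,R_3,\Gamma$ and $B$. Abbreviate $e_k=I-S_kS_k^*$. For $k=1,2$, impose
\begin{gather}
S_kS_k^*S_k=S_k,\qquad D_k=D_k^*,\qquad D_kS_k-S_kD_k=S_k,\nonumber\\
D_ke_k=0,\qquad\big(D_k-(p-1)I\big)(I-S_k^*S_k)=0.\label{eq:shift}
\end{gather}
Require that $S_1$ commute with $S_2$ and $S_2^*$. Require that $\Gamma$ be a projection commuting with $D_1$ and $D_2$, and that $B$ be a projection commuting with $S_1$ and $D_2$. Finally, impose
\begin{gather}
(I-2^pS_1)R_1=e_1,\qquad(I-2S_2)R_2=e_2,\qquad(I-S_2)R_3=e_2,\label{eq:R}\\
R_2^*R_1^*\Gamma R_1R_2=\nu e_1e_2,\qquad R_3^*\Gamma BR_3=e_2.\label{eq:table}
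\end{gather}

Consider a solution in a limit algebra $\mathcal A$, and drop the index $k$ in (\ref{eq:shift}). From $DS^i-S^iD=iS^i$ we get $i\|S^i\|\le2\|D\|\|S^i\|$, so $S$ is nilpotent. Telescoping gives $I=\sum_{i\ge0}S^ieS^{*i}$. Also $DS^ie=iS^ie$, so $(S^ie)^*S^je=0$ for $i\ne j$. The last relation in (\ref{eq:shift}) likewise gives $(I-S^*S)S^ie=0$ for $i\ne p-1$. Thus $(S^ie)^*S^ie$ does not change from $i$ to $i+1$ unless $i=p-1$. It equals $e$ for $i<p$ and, by nilpotency, $0$ for $i\ge p$. Therefore the elements $e_{ij}=S^ieS^{*j}$, $0\le i,j<p$, are matrix units with $\sum_ie_{ii}=I$, and
\[
S=\sum_{i<p-1}e_{i+1,i},\qquad D=\sum_ii\,e_{ii}.
\]

The two families of matrix units commute. Hence $\mathcal A\cong\mathbb C^{p\times p}\otimes\mathbb C^{p\times p}\otimes\mathcal A'$, where $\mathcal A'$ is the corner of $e_1e_2$. The commutation requirements give
\[
\Gamma=\sum_{i,j}e_{ii}\otimes e_{jj}\otimes\Gamma_{ij},\qquad B=\sum_jI\otimes e_{jj}\otimes B_j,
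\]
with projections $\Gamma_{ij},B_j\in\mathcal A'$. The equation $(I-\lambda S)R=e$ has the unique solution $R=\sum_i\lambda^ie_{i0}$. So (\ref{eq:R}) and (\ref{eq:table}) say that
\[
\sum_{i,j}4^{pi+j}(\Gamma_{ij}-t_{ij}I)=0,\qquad\sum_j\Gamma_{ij}B_j=I\quad\text{for all }i.
\]
Each $\Gamma_{ij}-t_{ij}I$ has norm $0$ or $1$. The nonzero term of largest weight would exceed all the others together, so $\Gamma_{ij}=t_{ij}I$ for all $i,j$. Hence the $B_j$ solve (\ref{eq:cover}) in $\mathcal A'$.

Conversely, the same formulas turn a matrix solution of (\ref{eq:cover}) into a matrix solution of the new system, in which all nine unknowns have norm at most $2^{p^2}$.

\subsection*{Step 3: Unitary Unknowns}
Every complex square matrix of norm at most $1$ is the average of two unitary matrices. Replace each of the nine unknowns by $2^{p^2-1}(u+u')$, where $u$ and $u'$ are new unitary unknowns.

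The equations of Step 2 have degree at most five. Introduce one unitary unknown for each word of length at most five in the eighteen unitaries and their adjoints, including the empty word $\mathbf 1$. Impose $uv=w$ whenever the word $w$ is the concatenation of the words $u$ and $v$, and impose $uu^*=\mathbf 1$ for each letter $u$. These relations force every word to take its intended value. The equations of Step 2 become linear equations $\sum_uc_uu=0$ with integer coefficients. Both claims carry over, and the number of unknowns and equations is an absolute constant.

\subsection*{Step 4: Projections}
We express products by a von Staudt type construction, a classical device that was used for undecidability in, e.g., \cite{KY}. Take projections $\pi_1,\pi_2,\pi_3$ with sum $I$. For each unitary unknown $u$ and each pair $a<b$ in $\{1,2,3\}$, with third index $c$, introduce a self-adjoint unknown $u^{ab}$. Require each of
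\begin{align}\label{eq:inv}
u^{ab}+\pi_c,\qquad u^{ab}-\pi_c,\qquad\tfrac35u^{ab}+\tfrac45(\pi_a-\pi_b)+\pi_c
\end{align}
to equal $2E-I$ for a new projection $E$. For each relation $uv=w$, require
\begin{align}\label{eq:prod}
\tfrac13\big(I+u^{12}+v^{23}+w^{13}\big)
\end{align}
to equal a new projection. For each linear equation, require $\sum_uc_uu^{12}=0$. The first condition in (\ref{eq:inv}) lets us eliminate $u^{ab}$. The result is a projection system in an absolute number $m_0$ of unknowns.

Given a matrix solution of Step 3, use $3\times3$ matrix units to set $\pi_a=e_{aa}\otimes I$ and $u^{ab}=e_{ab}\otimes u+e_{ba}\otimes u^*$. The three matrices in (\ref{eq:inv}) square to $I$. When $uv=w$, the matrix (\ref{eq:prod}) equals $\frac13[I\ u\ w]^*[I\ u\ w]$, which is a projection. So the projection system has a matrix solution.

Conversely, take a solution in a limit algebra $\mathcal A$. The first two elements of (\ref{eq:inv}) square to $I$, which gives $u^{ab}\pi_c=0$ and $(u^{ab})^2=\pi_a+\pi_b$. The third then shows that $u^{ab}$ anticommutes with $\pi_a-\pi_b$. Hence $u^{ab}=u_{ab}+u_{ab}^*$, where $u_{ab}=\pi_au^{ab}\pi_b$ satisfies $u_{ab}u_{ab}^*=\pi_a$ and $u_{ab}^*u_{ab}=\pi_b$. In particular, the three $\pi_a$ have equal traces, so $\pi_1\ne0$.

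Comparing the $(1,3)$ block of (\ref{eq:prod}) with that of its square gives $u_{12}v_{23}=w_{13}$. The relations $w\mathbf 1=w$, $v\mathbf 1=v$ and $\mathbf 1v=v$ are among those imposed. They give
\[
w_{13}=w_{12}\mathbf 1_{23},\qquad v_{23}=\mathbf 1_{12}^*v_{12}\mathbf 1_{23}.
\]
Therefore the elements $\tilde u=u_{12}\mathbf 1_{12}^*$, which are unitary in $\pi_1\mathcal A\pi_1$, satisfy $\tilde u\tilde v=\tilde w$ for every relation $uv=w$. They also satisfy the linear equations. They thus solve the system of Step 3 in a limit algebra, which completes the proof.

\end{document}
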